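# Learning-augmented Control under Input Saturation: The Computational Price of Tuning Trust

Claude

*Autonomous unpublished manuscript*

## 1 MOTIVATION AND BACKGROUND

A controller that plans with machine-learned forecasts must decide how far to trust them. Li et al. [12] tune one trust parameter online for linear quadratic control. Lin et al. [13, 14] give Model Predictive Control (MPC) a separate trust level for each of its $k$ look-ahead steps, and tune the resulting vector with Gradient-based Adaptive Policy Selection (GAPS). GAPS solves one MPC problem per step and stores a short buffer. Over $T$ steps, it has dynamic regret $O(\sqrt{(1+P)T})$ against trust sequences of path length $P$.

That guarantee is for MPC without constraints, where the cost is convex in the trust vector. Actuator limits are a main reason to use MPC, and they destroy this convexity. Existing results do not say what is then achievable. The nonconvex analysis of GAPS [14] bounds only gradient norms. Li [11] allows constraints, but tunes one scalar against a convex upper bound on the cost and proves competitive ratios. Xu [18] competes with general finite policy classes by simulating every member. This leaves the following question:

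*How much computation does it take to compete with the best trust vector when the actuator saturates?*

We answer it up to a constant factor in the exponent, assuming the randomized Exponential Time Hypothesis (ETH). For algorithms that, like GAPS, fix the trust vector before seeing the current forecasts, regret $2^{-J}T$ takes time $2^{\Theta(J\min\{k,J\})}$. This holds up to a factor polynomial in $T$, for regret levels down to $\sqrt{T\log T}$. In particular, for $k=\lceil\log T\rceil$, the optimal regret is still $\tilde\Theta(\sqrt T)$, but the best regret attainable in polynomial time is
$$T\cdot 2^{-\Theta(\sqrt{\log T})}.$$

The lower bound holds on one fixed, stable, scalar plant with a fixed quadratic cost and the constraint $|u|\le 1$. A nearly matching bound holds for arbitrary controllers if Learning with Errors (LWE) is exponentially hard. For trust-tuning algorithms with little memory, the same nearly linear regret is unavoidable without any complexity assumption.

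The closest hardness result we know in online control is that of Minasyan et al. [15]. They show that finding the best state feedback is NP-hard for time-varying systems of growing dimension. In learning theory, Froese et al. [5] prove ETH lower bounds for fitting one ReLU in terms of its input dimension. Tiegel [17] and Diakonikolas et al. [4] derive hardness of agnostic learning from LWE by correlating periodic functions with thresholds or ReLUs. We borrow their use of one-dimensional ramps to encode hard problems. Our contribution is to realize such ramps in the closed loop of a fixed scalar plant, and to determine how much hardness survives the exponentially decaying influence of later forecasts.

## 2 PROBLEM SETTING

We use the policy selection model of [13], with dynamics $x_{t+1}=g_t(x_t,u_t)$, stage costs $f_t$, and policies $u_t=\pi_t(x_t,\theta_t)$ for $0\le t<T$. The parameter $\theta_t=(\theta_t^{[0]},\dots,\theta_t^{[k-1]})$ lies in $\Theta=[0,1]^k$, where $k\le T$. The environment is oblivious. Logarithms are in base 2.

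In constrained learning-augmented MPC, $g_t(x,u)=A_tx+B_tu+w_t$. Given forecasts $w_{t:t+k-1|t}$, the policy applies the first input of
$$
\begin{aligned}
\arg\min_{u_{t:t+k-1|t}}\ &\sum_{\tau=t}^{t+k-1}f_\tau(x_{\tau|t},u_{\tau|t})+x_{t+k|t}^\top\tilde Qx_{t+k|t}\\
\text{s.t. }&x_{t|t}=x_t,\quad x_{\tau+1|t}=A_\tau x_{\tau|t}+B_\tau u_{\tau|t}+\theta_t^{[\tau-t]}w_{\tau|t},\quad u_{\tau|t}\in\mathcal U .
\end{aligned}\tag{1}
$$
The only change from [13] is the constraint set $\mathcal U$. All our lower bounds use the plant
$$x_{t+1}=\tfrac12x_t+u_t+w_t,\quad x_0=0,\quad f_t(x,u)=\tfrac78x^2+u^2,\quad \tilde Q=1,\quad \mathcal U=[-1,1],\tag{2}$$
with disturbances and forecasts in $[-4,4]$. Here $\tilde Q$ is the Riccati solution.

We distinguish three kinds of randomized algorithms.

- A **selector** chooses $\theta_t$ knowing $x_t$ and $(g_\tau,f_\tau,\pi_\tau)_{\tau<t}$, before it sees the forecasts of step $t$. GAPS is a selector.
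- A **controller** also sees the current forecasts, and may choose any $u_t\in\mathcal U$.
- An **$S$-bit selector** keeps an $S$-bit string as its only record of the past, including any copy of the plant state. It chooses $\theta_t$ from this string, and then updates the string from $w_t$ and the forecasts of step $t$. Both maps are arbitrary and may depend on $t$ and a random seed.

Let $\mathrm{cost}(\theta_{0:T-1})$ be the total cost of a parameter sequence along its own trajectory. The regret $\mathrm{Reg}(P)$ of an algorithm is the supremum over environments of
$$\mathbb E[\mathrm{cost}(\mathrm{ALG})]-\min\Big\{\mathrm{cost}(\theta^*_{0:T-1}):\ \textstyle\sum_t\|\theta^*_t-\theta^*_{t-1}\|_2\le P\Big\}.$$
A lower bound on $\mathrm{Reg}(0)$ applies to every $P$. Running time means total bit complexity, on environments whose data are rationals with denominators at most $T$.

Our upper bound uses the contractive perturbation property of [14], together with decaying sensitivity to later trust levels.

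**Assumption 2.1.** There are constants $L\ge1$ and $\rho\in(0,1)$, and a set $\mathcal X\ni x_0$ invariant under every closed-loop map, such that the following hold on $\mathcal X\times\mathcal U$.

(a) The functions $f_t$ and $g_t$ are $L$-Lipschitz.

(b) Two trajectories that use the same parameter sequence from time $\tau$ onward satisfy $\|x_t-x_t'\|\le L\rho^{t-\tau}\|x_\tau-x'_\tau\|$.

(c) $\|\pi_t(x,\theta)-\pi_t(x',\theta')\|\le L\big(\|x-x'\|+d(\theta,\theta')\big)$, where $d(\theta,\theta')=\sum_i\rho^i|\theta^{[i]}-\theta'^{[i]}|$.

Plant (2) satisfies this assumption with constants independent of $k$ (Lemma 4.1). Our time lower bounds use one of the following hypotheses.

**ETH.** For some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT with $\mu$ clauses in time $O(2^{c_0\mu})$. Counting clauses is equivalent to counting variables, by sparsification [10].

**Exponential LWE.** Let $q$ be the least prime that is at least $N^3$, and let $\chi$ be the distribution on $\mathbb Z$ with mass proportional to $\exp(-\pi e^2/N^2)$ at $e$. Draw a secret $s\sim\chi^N$. An LWE sample [16] is $(a,\langle a,s\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^N$ and $e\sim\chi$. The hypothesis is that, for some $c_1>0$, no algorithm running in time $O(2^{c_1N})$ distinguishes such samples from uniform ones with advantage $1/3$ for all large $N$. See [9] for the known algorithms.

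## 3 APPROACH AND CONTRIBUTIONS

For an integer accuracy level $1\le J\le\log T$, put
$$\Gamma=J\min\{k,J\}.$$
At accuracy $2^{-J}$, only the first $O(J)$ trust levels matter, and each matters to $O(J)$ bits. So $O(\Gamma)$ bits describe a trust vector well enough. Algorithm 1 searches these descriptions at all scales at once.

**Theorem 3.1.** Under Assumption 2.1, Algorithm 1, with its step size tuned to $P$, satisfies
$$\mathrm{Reg}(P)=O\Big(2^{-J}T+\sqrt{(1+PJ)\,T\log T}\Big).$$
It uses $2^{O(\Gamma)}$ arithmetic operations and evaluations of $(\pi_t,g_t,f_t)$ per step. The constants depend only on $L$ and $\rho$. On plant (2), its running time is $\mathrm{poly}(T)\,2^{O(\Gamma)}$.

Taking $J=\lceil\frac12\log T\rceil$ recovers the rate of GAPS, up to logarithms, without convexity or differentiability. No selector does substantially better.

**Proposition 3.2.** On plant (2), for all $k\ge1$, all large $T$, and $1+P\le T/(2\log T)$, every selector has $\mathrm{Reg}(P)=\Omega\big(\sqrt{(1+P)T/\log T}\big)$.

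Our main result is that the exhaustive search cannot be avoided. A *schedule* is a pair of positive integer functions $k(T)\le T$ and $J(T)\le\log T$, computable in time $O(T)$, with $\Gamma(T+1)\le4\Gamma(T)$ for large $T$.

**Theorem 3.3.** Assume ETH. There is $c>0$ such that, for every schedule, no selector on plant (2) has both $\mathrm{Reg}(0)\le2^{-J}T$ and running time at most $2^{c\Gamma}$ for all large $T$.

Leaving the MPC policy class saves at most a logarithmic factor in the exponent.

**Theorem 3.4.** Assume exponential LWE. There is $c>0$ such that, for every schedule, no controller on plant (2) has both $\mathrm{Reg}(0)\le2^{-J}T$ and running time at most $2^{c\Gamma/\log(2\Gamma)}$ for all large $T$.

The next bound needs no complexity assumption.

**Theorem 3.5.** There is an absolute constant $c>0$ such that, if $J\le\log T\le c\Gamma$ and $S\le2^{cJ}$, then every $S$-bit selector on plant (2) has $\mathrm{Reg}(0)>2^{-J}T$.

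To read these results, fix $\epsilon\in(0,\frac12)$ and take $J=\lfloor\epsilon\log T\rfloor$. Under ETH, a selector then needs time $T^{\Theta(\min\{k,\log T\})}$ to reach regret $T^{1-\epsilon}$. A single trust parameter is therefore tractable, and the difficulty comes from having one per look-ahead step.

For $k=\lceil\log T\rceil$ we have $\Gamma=J^2$, and substitution gives three consequences on plant (2).

- Regret $O(T2^{-a\sqrt{\log T}})$ is attainable in time $T^{O(a^2)}$ for every constant $a\ge1$. Under ETH, selectors need time $T^{\Omega(a^2)}$ for it.
- Under exponential LWE, no polynomial-time controller has regret $T2^{-\omega(\sqrt{\log T\log\log T})}$.
- Every selector with $2^{O(\sqrt{\log T})}$ bits of memory has regret at least $T2^{-O(\sqrt{\log T})}$. This covers selectors that store polylogarithmically many numbers at polylogarithmic precision.

These are worst-case results, and their proofs use the kink of the hard constraint. We do not treat smoothed MPC, and we leave the logarithmic gap in Theorem 3.4 open.

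---

**Algorithm 1** Multiscale trust selection

**Require:** Depth $J$, step size $\eta\le\frac12$, and the constant $G$ of Section 4.

*Build a tree.* Let $e_i=\lfloor\frac i2\log\frac1\rho\rfloor$. For each $i$ with $e_i<J$, draw $\xi_i$ uniformly from $[0,2^{e_i})$. At level $l=0,\dots,J$, cut each coordinate with $e_i<l$ into half-open intervals at the points $\xi_i+2^{e_i-l}\mathbb Z$. The nonempty cells form a tree with root $\Theta$. Fix one point in each leaf.

Give each internal node $V$, with $N_V$ children, the uniform distribution $p^V_0$ on its children and an independent pointer drawn from $p_0^V$.

**for** $t=0,\dots,T-1$ **do**

1. Follow the pointers from the root, and play the point $\theta_t$ of the leaf reached.
2. For each leaf $W$, advance a simulation that has used the point of $W$ since time $0$. Call its stage cost $\bar F_t(W)$.
3. For each internal node $V$, from the bottom up, set $\bar F_t(V)=\sum_Wp_t^V(W)\bar F_t(W)$. If $V$ has level $l$, set $\Delta_t(W)=\big(\bar F_t(W)-\min_{W'}\bar F_t(W')\big)/(G2^{-l})$, where $W,W'$ range over its children. Update
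$$p_{t+1}^V(W)=\Big(1-\frac1T\Big)\frac{p_t^V(W)(1-\eta\Delta_t(W))}{1-\eta\langle p_t^V,\Delta_t\rangle}+\frac1{N_VT}.$$
4. Move each pointer, independently, by a maximal coupling of $p_t^V$ and $p_{t+1}^V$.

**end for**

---

The algorithm combines chaining [3], fixed share [8], lazy sampling [7], and randomly shifted grids [1].

## 4 PROOF OF THE UPPER BOUND

**Lemma 4.1.** Plant (2) satisfies Assumption 2.1 with $\mathcal X=[-10,10]$, $\rho=\frac12$, and an absolute constant $L$.

*Proof.* Invariance and (a) are immediate. Write $\hat w_i=\theta^{[i]}w_{t+i|t}$. Problem (1) is a strictly convex quadratic program over a box, so its solution is continuous and piecewise affine in $(x,\hat w)$. Each piece solves the problem in which some inputs are frozen at $\pm1$ and the others are free.

Fix a piece. Let $\iota_i=1$ if input $i$ is free and $\iota_i=0$ otherwise. The cost-to-go at planning step $i$ is $p_ix^2+2l_ix$ plus a term independent of $x$. Here $p_k=1$, $l_k=0$, and
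$$p_i=\frac78+\frac{p_{i+1}}{4(1+\iota_ip_{i+1})},\qquad l_i=\frac{p_{i+1}\hat w_i+l_{i+1}}{2(1+\iota_ip_{i+1})}+\text{const}.$$
Thus $0<p_i\le\frac76$. The first input $u$ is either constant or equal to $-\big(p_1(x/2+\hat w_0)+l_1\big)/(1+p_1)$. On every piece, therefore,
$$\partial u/\partial x\in[-\tfrac12,0],\qquad |\partial u/\partial\hat w_i|\le\tfrac76\,2^{-i}.$$
This gives (c). It also shows that the closed-loop map has slope in $[0,\frac12]$, which gives (b). ∎

*Proof of Theorem 3.1.* Let $F_t(\theta)$ be the stage cost at time $t$ when $\theta$ is used throughout. By Assumption 2.1, replacing one parameter $\theta_\tau$ by $\theta'_\tau$ changes the stage cost at time $t\ge\tau$ by $O(\rho^{t-\tau}d(\theta_\tau,\theta'_\tau))$. Replacing parameters one at a time shows that $F_t$ is $O(1)$-Lipschitz in $d$. It also shows that every sequence satisfies
$$\Big|\mathrm{cost}(\theta_{0:T-1})-\sum_tF_t(\theta_t)\Big|=O\Big(\sum_{\tau<t}\rho^{t-\tau}d(\theta_\tau,\theta_t)\Big)=O\Big(\sum_td(\theta_t,\theta_{t+1})\Big).\tag{3}$$

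*The tree.* A level-$l$ cell has $d$-diameter at most $\sum_i\rho^i2^{e_i-l}\le2^{-l}/(1-\sqrt\rho)$. Hence $F_t$ varies by at most $G2^{-l}$ on it, for a constant $G=G(L,\rho)$.

Only $k'=O(\min\{k,J\})$ coordinates are ever cut. So there are at most $(2^J+2)^{k'}=2^{O(\Gamma)}$ leaves, and $N_V\le3^{k'}=T^{O(1)}$. Over the random shifts, two points lie in different level-$l$ cells with probability at most
$$\sum_i2^{l-e_i}|\theta^{[i]}-\theta'^{[i]}|=O\big(2^l\|\theta-\theta'\|_2\big).\tag{4}$$

*One node.* Since $\Delta_t\in[0,1]$, the update gives
$$\ln\frac{p^V_{t+1}(W)}{p^V_t(W)}\ge\eta\big(\langle p_t^V,\Delta_t\rangle-\Delta_t(W)\big)-\eta^2-\frac2T .$$
Sum this over a time interval $I$ and use $p_t^V\ge1/(N_VT)$. For a level-$l$ node $V$ and any child $W$,
$$\sum_{t\in I}\big(\bar F_t(V)-\bar F_t(W)\big)\le G2^{-l}\Big(\frac{\ln(N_VT)+2}\eta+\eta|I|\Big).\tag{5}$$
Also $p^V_{t+1}\ge(1-1/T)(1-\eta)p_t^V$, so each pointer moves with probability at most $\eta+1/T$.

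*Movement.* Condition on the shifts. The distributions $p_t^V$ are then deterministic and the pointers are independent, so $\mathbb EF_t(\theta_t)=\bar F_t(\Theta)$. Whether the current path visits $V$ is independent of whether the pointer of $V$ moves. If the highest moving pointer on the path has level $l$, then $d(\theta_t,\theta_{t+1})=O(2^{-l})$. Summing over levels gives $\mathbb E\,d(\theta_t,\theta_{t+1})=O(\eta+1/T)$.

*Regret.* Let $V_{t,l}$ be the level-$l$ cell containing the comparator $\theta_t^*$. Then
$$\bar F_t(\Theta)-F_t(\theta_t^*)\le G2^{-J}+\sum_{l<J}\big(\bar F_t(V_{t,l})-\bar F_t(V_{t,l+1})\big).$$
By (4), the expected number of maximal intervals on which $V_{t,l+1}$ is constant is $O(1+2^lP)$. Apply (5) on each such interval and sum over $l$. Then apply (3) to the algorithm and to the comparator, whose movement in $d$ is $O(P)$. This yields
$$\mathrm{Reg}(P)=O\big(2^{-J}T+(1+PJ)\eta^{-1}\log T+\eta T\big).$$
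Take $\eta=\min\{\frac12,\sqrt{(1+PJ)\log T/T}\}$. If the minimum is $\frac12$, the claim follows instead from the bound $\mathrm{Reg}(P)=O(T)$, which (3) implies.

Finally, on plant (2) each policy evaluation is a convex quadratic program and takes polynomial time. It suffices to keep shifts, simulated states and probabilities to $O(\log T)$ bits. Indeed, the closed loop contracts, and all mesh widths and probabilities are at least $T^{-O(1)}$, so rounding adds only $O(T^{-2})$ to each per-step inequality above. ∎

## 5 ENCODING OBJECTIVES WITH A SATURATING ACTUATOR

From now on we work with plant (2). We first show that the closed loop can evaluate a clipped linear function of the trust vector. We then average such functions to build more complicated objectives.

### 5.1 The closed loop

We use the standard completion of squares, as in [12]. Put $v_t=u_t+x_t/4$. Then $x_{t+1}=x_t/4+v_t+w_t$, and
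$$f_t(x_t,u_t)+x_{t+1}^2-x_t^2=2v_t^2+2w_t(x_t/4+v_t)+w_t^2 .$$
The part of $x_t/4+v_t$ that depends on $v$ is $\sum_{\tau\le t}4^{\tau-t}v_\tau$. Summing over $t$ gives
$$\sum_{t<T}f_t(x_t,u_t)+x_T^2=C_w+2\sum_{t<T}(v_t^2+v_ty_t),\qquad y_t=\sum_{i=0}^{T-1-t}4^{-i}w_{t+i}.\tag{6}$$
Here $C_w$ is the value of the left side at $v\equiv0$. It depends only on $x_0$ and the disturbances.

**Lemma 5.1.** Suppose $|x_t|\le5$ and each $\hat w_i=\theta_t^{[i]}w_{t+i|t}$ lies in $[-\frac12,\frac12]$. Then under (1), $v_t$ is the projection of $-\frac12\sum_i4^{-i}\hat w_i$ onto $[x_t/4-1,\,x_t/4+1]$, and $|v_t|\le\frac13$.

*Proof.* Apply (6) to the planning problem. Its objective is a constant plus $2\sum_i(v_i+\hat y_i/2)^2$, where $\hat y_i=\sum_{j\ge i}4^{i-j}\hat w_j$ and $|\hat y_i/2|\le\frac13$.

Impose only the first input constraint. The minimizer then has the stated first entry, and $v_i=-\hat y_i/2$ for $i\ge1$. The projection interval meets $[-\frac13,\frac13]$, so every $|v_i|\le\frac13$. Each later planned state has magnitude at most $\frac54+\frac13+\frac12=\frac{25}{12}$. Each later input therefore has magnitude at most $\frac13+\frac{25}{48}<1$, so the omitted constraints hold. ∎

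Fix a threshold $b\in(0,\frac13]$. A *test* is a pair $(z,\omega)$ with $0\le z_i\le4^{-i-1}$ for $0\le i<k$ and $|\omega|\le1$. Its loss is
$$\ell(\theta)=2\nu^2+2\omega\nu,\qquad \nu=\min\{\langle z,\theta\rangle,b\}.$$

Let $h=\lceil\log T\rceil+2$, $n=\lfloor T/h\rfloor$, and $t_r=rh+1$. Given tests $(z_r,\omega_r)$ for $0\le r<n$ and independent uniform signs $\sigma_r$, define an environment by
$$w_{t_r-1}=\sigma_r(4b-4),\qquad w_{t_r+i|t_r}=-2\sigma_r4^iz_{r,i},\qquad w_{t_r}=\sigma_r\omega_r .$$
All other disturbances and forecasts are zero. The first disturbance brings the actuator to within about $b$ of its limit. The forecasts push it toward that limit, and the second disturbance rewards or penalizes the push.

**Lemma 5.2.** In this environment:

(a) Every parameter sequence satisfies $\big|\mathrm{cost}(\theta_{0:T-1})-C_w-\sum_r\ell_r(\theta_{t_r})\big|\le10$.

(b) If the tests are i.i.d. with $\mathbb E[\omega\mid z]=0$, then every controller satisfies $\mathbb E[\mathrm{cost}-C_w]\ge-100$.

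*Proof.* (a) By Lemma 5.1, $v_t=0$ whenever the forecasts vanish and $|x_t|\le4$. We show by induction that $|x_{rh}|\le3\cdot4^{2-h}$.

Given this bound, $x_{t_r}=\sigma_r(4b-4)+e$ with $|e|\le3\cdot4^{1-h}$. Lemma 5.1 gives
$$\sigma_rv_{t_r}=\min\{\langle z_r,\theta_{t_r}\rangle,\ b+\sigma_re/4\}.$$
Next, $|x_{t_r+1}|\le\frac54+\frac13+1<3$. The state is divided by 4 in each of the following $h-2$ steps, which completes the induction. Likewise $|x_T|\le3$.

Only the times $t_r$ contribute to the last sum in (6). At these times,
$$|\sigma_rv_{t_r}-\nu_r|\le3\cdot4^{-h},\qquad |\sigma_ry_{t_r}-\omega_r|\le\tfrac{64}3\,4^{-h}.$$
So each contribution is within $25\cdot4^{-h}$ of $\ell_r(\theta_{t_r})$. These errors sum to at most 1, and $x_T^2\le9$.

(b) Given everything the controller knows when it chooses $u_t$, each $w_\tau$ with $\tau\ge t$ has mean zero. Hence $\mathbb E[v_ty_t]=0$. Now use (6) and $|x_T|\le10$. ∎

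*Proof of Proposition 3.2.* Take $b=\frac18$ and use only $\lambda=\theta^{[0]}$. Draw each test $(z_0,\omega)$ uniformly from $\{(\frac18,-\frac12),(\frac14,\frac14)\}$. The expected loss is $5b^2\lambda^2$ for $\lambda\le\frac12$, and $b^2(1-\lambda)(3-\lambda)$ for $\lambda\ge\frac12$. Since $\theta_{t_r}$ is independent of test $r$, every selector has nonnegative expected total test loss.

At $\lambda=0$ the loss is zero, and at $\lambda=1$ it is $\pm\frac3{32}$ with a uniform sign. Divide the tests into $1+\lfloor P\rfloor\le n$ consecutive groups of nearly equal size. Use the better of $\lambda=0$ and $\lambda=1$ in each group. This comparator has path length at most $P$. By Khintchine's inequality, its expected total test loss is $-\Omega(\sqrt{(1+P)n})$. Lemma 5.2(a) finishes the proof. ∎

### 5.2 Averaging tests

In the remaining proofs we will have
$$J\le\log T\le c\Gamma\tag{7}$$
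for a small constant $c$. This is a hypothesis of Theorem 3.5. In Theorems 3.3 and 3.4, it follows because any algorithm takes at least $T$ steps. Set
$$\gamma=\lfloor J/30\rfloor,\qquad \kappa=\min\{k,\gamma\},\qquad M=16^\gamma,\qquad b=M^{-3}.$$

Condition (7) implies $\min\{k,J\}\ge1/c$. By making $c$ small, we may assume that $J$, $\gamma$ and $\kappa$ exceed any given absolute constant. Then
$$\Gamma/3600\le\gamma\kappa\le\Gamma,\qquad 2^{-J}T+200\le nM^{-6}.\tag{8}$$
For the last inequality, its left side is at most $201\cdot2^{-J}T\le402\,h\,2^{-J}n$, while $h\le J^2+3$ and $M^{-6}\ge2^{-4J/5}$.

A *probe* is a pair $(m,\phi)$. Here $m\in\mathbb Z_{\ge0}^\kappa$ has $\|m\|_1\le M$ and is padded with zeros to length $k$. The function $\phi:[0,M]\to\mathbb R$ is 1-Lipschitz and affine between consecutive multiples of $\frac12$. A distribution on probes defines the objective
$$\Phi(\theta)=\mathbb E\,\phi(\langle m,\theta\rangle).$$

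Let $\phi'_j$ be the slope of $\phi$ on $(\frac{j-1}2,\frac j2)$, with $\phi'_{2M+1}=0$, and let $\alpha_j=\phi'_j-\phi'_{j+1}$. Comparing slopes shows that
$$\phi(x)-\phi(0)=\sum_{j=1}^{2M}\alpha_j\min\{x,j/2\},\qquad|\alpha_j|\le2 .\tag{9}$$
To turn a probe into a test, draw $j$ uniformly from $\{1,\dots,2M\}$ and set
$$z=\frac{2b}j\,m,\qquad\omega=\frac{j\alpha_j}{4M}.$$
This is a valid test, because $z_i\le2M^{-2}\le4^{-\kappa}$ and $z_i=0$ for $i\ge\kappa$. The threshold $b$ is the same for every test, so the state $x_{t_r}$ reveals nothing about test $r$.

**Lemma 5.3.** Generate i.i.d. tests in this way. For every $\theta$,
$$0\le\mathbb E\,\ell(\theta)-\frac{\Phi(\theta)-\Phi(0)}{2M^5}\le2M^{-6}.\tag{10}$$
If a selector has $\mathrm{Reg}(0)\le2^{-J}T$ and $r$ is uniform in $\{0,\dots,n-1\}$, then
$$\mathbb E\,\Phi(\theta_{t_r})\le\min_\Theta\Phi+6/M.\tag{11}$$

*Proof.* We have $2\omega\nu=(b/M)\,\alpha_j\min\{\langle m,\theta\rangle,j/2\}$ and $0\le2\nu^2\le2b^2$. Averaging and using (9) gives (10).

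Let $\theta^*$ minimize $\Phi$. By Lemma 5.2(a) and (8),
$$\sum_r\mathbb E[\ell_r(\theta_{t_r})-\ell_r(\theta^*)]\le2^{-J}T+20\le nM^{-6}.$$
Since $\theta_{t_r}$ is independent of test $r$, (10) gives $\mathbb E\Phi(\theta_{t_r})-\Phi(\theta^*)\le2M^5\cdot3M^{-6}$. ∎

## 6 PROOFS OF THE COMPUTATIONAL LOWER BOUNDS

### 6.1 Selectors: Theorem 3.3

Suppose such a selector exists. By (7), $\Gamma(T)\to\infty$. Given a 3-CNF formula with a large number $\mu$ of clauses, find the least $T$ with $\Gamma(T)\ge3600\mu$. Then $\Gamma\le14400\mu$ and $\gamma\kappa\ge\mu$.

We use the standard grouping of clauses into large-alphabet variables. Repeat clauses until there are $\gamma\kappa$, and split them into $\kappa$ groups of size $\gamma$. A *label* for a group chooses one literal from each of its clauses. Number the labels $0,\dots,N-1$, where $N=3^\gamma$.

For groups $i<i'$, let $D_{ii'}$ consist of the integers $a+Na'$ such that label $a$ of group $i$ and label $a'$ of group $i'$ together contain no complementary literals. The formula is satisfiable exactly when some labels $(a_i)$ have $a_i+Na_{i'}\in D_{ii'}$ for all $i<i'$. If some $D_{ii'}$ is empty, reject. Otherwise define
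$$\delta_i(\theta)=\mathrm{dist}\big(N\theta^{[i]},\{0,\dots,N-1\}\big),\qquad \delta_{ii'}(\theta)=\mathrm{dist}\big(N\theta^{[i]}+N^2\theta^{[i']},D_{ii'}\big).$$
The distance to a set of integers is 1-Lipschitz with breakpoints at multiples of $\frac12$, and $N+N^2\le M$. So these $R=\kappa(\kappa+1)/2$ functions come from probes. Let $\Phi$ be their average.

If the formula is satisfiable, then $\Phi$ vanishes at $\theta^{[i]}=a_i/N$. Conversely, suppose $\Phi(\theta)<1/(RN)$, and let $a_i$ be the label nearest to $N\theta^{[i]}$. The integer $a_i+Na_{i'}$ is within
$$\delta_i+N\delta_{i'}+\delta_{ii'}\le NR\,\Phi(\theta)<1$$
of $D_{ii'}$, so it belongs to $D_{ii'}$. The formula is then satisfiable.

Run the selector on tests generated from these probes. Pick a uniform $r$ and accept if $\Phi(\theta_{t_r})<1/(RN)$. An unsatisfiable formula is never accepted. By (11) and Markov's inequality, a satisfiable one is rejected with probability at most
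$$6RN/M\le6\gamma^2(3/16)^\gamma\le\tfrac13 .$$

The procedure takes time polynomial in $M$, $T$ and the selector's running time. All three are at most $2^{c\Gamma}$, so the total is $2^{O(c\mu)}$ with an absolute implied constant. For small $c$ this contradicts ETH. ∎

### 6.2 Arbitrary controllers: Theorem 3.4

Suppose such a controller exists. Given a large LWE dimension $N$, find the least $T$ with $\Gamma(T)\ge10800N\log N$. Then $\Gamma=\Theta(N\log N)$ and $\gamma^2\ge\gamma\kappa\ge3N\log N$.

Let $D=\lfloor3\gamma/\log q\rfloor$. For large $N$ we have $D\ge3\gamma/(8\log N)$. Therefore
$$\kappa D\ge N,\qquad \kappa q^D\le\gamma8^\gamma\le M .$$

We pack $D$ coordinates of the secret into each trust level, following the modulus–dimension tradeoff of Brakerski et al. [2]. Pad $a$ and $s$ with zeros, and index their coordinates by pairs $(i,p)$ with $0\le i<\kappa$ and $0\le p<D$. Take $a_{ip}\in\{0,\dots,q-1\}$ and define
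$$m_i=\sum_pa_{ip}q^{D-1-p},\qquad\theta^{*[i]}=\sum_ps_{ip}q^{p-D}\bmod1 .$$

Since $m_i$ is an integer, $m_i\theta^{*[i]}\equiv\sum_{p,p'}s_{ip}a_{ip'}q^{p-p'-1}\pmod 1$. The terms with $p'<p$ are integers. For each $p$, the terms with $p'>p$ total at most $|s_{ip}|/q$ in magnitude. Hence
$$\langle m,\theta^*\rangle\equiv\langle a,s\rangle/q+\varepsilon\pmod1,\qquad|\varepsilon|\le\|s\|_1/q.\tag{12}$$

Let $\psi(x)=\mathrm{dist}(x,\mathbb Z)$, and let $\bar\psi$ be the mean of $\psi(y/q)$ over $y\in\mathbb Z_q$. Turn each sample $(a,y)$ into the probe $(m,\zeta\psi)$, where $\zeta=\bar\psi-\psi(y/q)$. Run the controller on the resulting environment, and compute $Z=\mathrm{cost}-C_w$.

*Uniform samples.* Here $\zeta$ has mean zero and is independent of $(m,j)$. Since $\omega$ is $\zeta$ times a function of $j$, we have $\mathbb E[\omega\mid z]=0$. Lemma 5.2(b) gives $\mathbb EZ\ge-100$.

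*LWE samples.* Since $\mathbb E_\chi|e|\le N$, with probability $1-o(1)$ we have $0<\|s\|_1\le N^{5/2}$. Fix such a secret. It is nonzero modulo the prime $q$, so $y$ is uniform. We have $\Phi(0)=0$, and (12) gives
$$\Phi(\theta^*)\le-\mathrm{Var}\big(\psi(y/q)\big)+\frac{\|s\|_1+N}q=-\frac1{48}+o(1)\le-\frac1{50}.$$
Now combine the regret guarantee with Lemma 5.2(a), (10) and (8):
$$\mathbb EZ\le n\Big(-\frac1{100M^5}+\frac2{M^6}\Big)+10+2^{-J}T\le nM^{-6}\Big(3-\frac M{100}\Big)\le-200 .$$

In both cases $|Z|=O(T)$. Average $Z$ over $O(T^2)$ runs with fresh samples, and compare the average with $-150$. By Chebyshev's inequality, this identifies the case with probability at least $0.9-o(1)$. The total time is $2^{O(c\Gamma/\log\Gamma)}=2^{O(cN)}$. For small $c$ this contradicts exponential LWE. ∎

### 6.3 Bounded memory: Theorem 3.5

We use the following special case of the memory–sample lower bound of Garg, Kothari, Liu and Raz.

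**Theorem 6.1 ([6]).** There is an absolute constant $c_2>0$ such that the following holds for all large $\varrho$ and all $\beta\in(0,\frac12)$. Let $H$ be a $\pm1$ matrix. Suppose that every submatrix with at least a $2^{-\varrho}$ fraction of the rows and of the columns has average entry at most $2^{-\varrho}$ in magnitude.

Let $s$ be a uniform column. Each sample $(a,\zeta)$ consists of an independent uniform row $a$ and a sign $\zeta$ that equals $H(a,s)$ with probability $\frac12+\beta$, independently. Then any one-pass learner (branching program) with at most $1/\beta$ bits of memory and at most $2^{c_2\varrho}$ samples outputs $s$ with probability at most $2^{-c_2\varrho}$.

Their result permits $\Omega(\varrho^2/\beta)$ bits, which is more than we need.

*The matrix.* Let $q=2^\gamma$ and $\beta=1/q$. Define $\mathrm{sq}(y)=1$ if $y$ is congruent modulo $q$ to an integer in $[-q/4,q/4)$, and $\mathrm{sq}(y)=-1$ otherwise. For $a,s\in\{0,\dots,q-1\}^\kappa$, put $H(a,s)=\mathrm{sq}(\langle a,s\rangle)$.

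Since $\mathrm{sq}(y+q/2)=-\mathrm{sq}(y)$, the Fourier expansion of $\mathrm{sq}$ has only odd frequencies. Its coefficients have absolute sum at most $\sqrt q$, by Parseval and Cauchy–Schwarz. For odd $p$, the matrix with entries $\exp(2\pi\mathrm i\,p\langle a,s\rangle/q)$ is $q^{\kappa/2}$ times a unitary matrix. Hence
$$\|H\|_{\rm op}\le q^{(\kappa+1)/2}.\tag{13}$$
A submatrix with at least a $q^{-\kappa/8}$ fraction of the rows and columns therefore has average entry at most $q^{1/2-3\kappa/8}\le q^{-\kappa/8}$ in magnitude. So Theorem 6.1 applies with $\varrho=\gamma\kappa/8$.

*Low regret reveals the secret.* Suppose an $S$-bit selector has $\mathrm{Reg}(0)\le2^{-J}T$. Turn each sample $(a,\zeta)$ into the probe $(a,\zeta\psi)$, which is valid because $\kappa q\le M$. Then $\Phi=2\beta K_s$, where
$$K_s(\theta)=\mathbb E_a\big[H(a,s)\,\psi(\langle a,\theta\rangle)\big]\in[-\tfrac12,\tfrac12].$$

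With probability at least $\frac12$, the secret $s$ has an odd coordinate. In that case $\langle a,s\rangle$ is uniform modulo $q$, and $K_s(s/q)=\frac12(\frac18-\frac38)=-\frac18$. By (11),
$$\mathbb EK_s(\theta_{t_r})\le-\frac18+\frac3{\beta M}\le-\frac19 .$$
It follows that $K_s(\theta_{t_r})\le-\frac1{18}$ with probability at least $\frac19$.

For any $\theta$, (13) gives $\sum_{s'}K_{s'}(\theta)^2\le q/4$. So at most $81q$ vectors $s'$ satisfy $K_{s'}(\theta)\le-\frac1{18}$.

Consider the learner that runs the selector until a uniformly random test time $t_r$, and then outputs a uniform member of this list for $\theta=\theta_{t_r}$ (or anything, if the list is empty). It outputs $s$ with probability at least $1/(1458q)$.

*Contradiction.* By averaging, we can fix all randomness other than the secret and the samples without lowering this probability. Each block of $h$ steps is then determined by one sample. So the learner is a branching program with $S$ bits of memory and at most $T$ samples.

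For small $c$, we have $S\le2^{cJ}\le1/\beta$, and (7) and (8) give $T\le2^{c_2\varrho}$. Theorem 6.1 then bounds the success probability by $q^{-c_2\kappa/8}$. This is less than $1/(1458q)$ once $\kappa$ exceeds an absolute constant, which holds for small $c$. ∎
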